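\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{An Approximation Scheme for Graph Label Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph label selection asks for $k$ vertices of a weighted $n$-vertex graph such that every set of unselected vertices has a large boundary relative to its size. John, Meierhans and Probst Gutenberg approximate this objective within $\tilde O(\log^{1.5} n)$ while respecting the budget $k$.

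We reduce the factor to $1+\eps$ on every graph, again with at most $k$ labels. Our algorithm is deterministic and takes time $2^{O_\eps(k)}$ times a fixed polynomial. In particular, the problem has a polynomial-time approximation scheme for $k=O(\log n)$.

Under the Exponential Time Hypothesis, both the single-exponential dependence on $k$ and the logarithmic range of budgets are best possible for every factor below $9/5$.
\end{abstract}

\section{Introduction}

When labels are expensive, a learner wants to spend its few queries on points that say the most about the remaining data. Guillory and Bilmes \cite{GB09} made this precise for data whose similarities form a weighted graph $G=(V,E,w)$. A set $L$ of labeled vertices is poor if it misses a large cluster that is only weakly attached to the rest of the graph. Accordingly, they score $L$ by
\[
\Psi(L):=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.
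\]
The Graph Label Selection Problem (GLS) with budget $k$ is to attain
\[
\OPT_k:=\max_{|L|\le k}\Psi(L).
\]

The first guarantees were for unweighted trees \cite{CGVZ10}. On general graphs, Cohen-Addad, Lattanzi and Meierhans \cite{CLM25} compete with $\OPT_k$ using $O(k\log n)$ labels, and they show that some constant factor is hard to achieve with $k$ labels. John, Meierhans and Probst Gutenberg \cite{JMP26} keep the budget at $k$ and lose a factor $\tilde O(\log^{1.5}n)$ in the objective. Their loss is the quality of a tree cut sparsifier, so the recent sparsifiers of Hajiaghayi \cite{H26} lower it to $O(\log n\sqrt{\log\log n})$. Such sparsifiers have worst-case quality $\Omega(\log n)$, however small the budget is. At the other extreme, trying all label sets finds the optimum in time $n^{k+O(1)}$.

We show that one can get arbitrarily close to the optimum, with no extra labels, at a cost that is only single-exponential in the budget.

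\begin{theorem}\label{thm:main}
For every $\beta>1$ there are a constant $K_\beta$ and a deterministic algorithm with the following guarantee. On a graph with arbitrary positive rational weights and a budget $k$, it takes time $K_\beta^{\,k}\cdot\poly$ and outputs a set $L'$ such that
\begin{itemize}
\item $|L'|\le k$, and
\item $\beta\cdot\Psi(L')\ge\OPT_k$.
\end{itemize}
For $\beta=1+\eps$ with $0<\eps\le 1/2$, one can take $K_\beta=2^{O(\eps^{-4}\log(1/\eps))}$. For $\beta>2+\sqrt5$, one can take $K_\beta=1$.
\end{theorem}

Here $\poly$ is a polynomial in the input length whose degree does not depend on $\beta$ or $k$. Our main contribution is the case $\beta=1+\eps$. It runs in polynomial time for budgets $k=O(\log n)$, where exhaustive search can take $n^{\Theta(\log n)}$ time. The last sentence of the theorem is a short complement (see Appendix~\ref{app:poly}), with which the statement contains the main theorem of \cite{JMP26} for all budgets. The theorem also carries over to polynomially bounded vertex importances (see Appendix~\ref{app:importance}).

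For factors close to $1$, the dependence on $k$ is optimal under the Exponential Time Hypothesis (ETH). Moreover, the error $\eps$ cannot be removed.

\begin{theorem}\label{thm:lower}
Fix $1\le\beta<9/5$.
\begin{enumerate}
\item Approximating GLS within $\beta$ is NP-hard, even on unweighted graphs of bounded degree.
\item Under ETH, no $\beta$-approximation runs in time $2^{o(k)}\cdot\poly$. Nor does one run in polynomial time on all instances with $k\le f(n)\log n$, for any function $f(n)\to\infty$.
\item Computing $\OPT_k$ exactly is W[1]-hard with parameter $k$.
\end{enumerate}
\end{theorem}

\paragraph{Overview.}
We work in $G$ itself and use no sparsifier. In Section~\ref{sec:loads}, we regard each optimal label as a sink that absorbs a certain load. We guess the rounded sizes of these loads and try to find new positions for them. In the analysis, a small fraction of each load stays at its original position. This fraction pays for the error of the move, so errors do not add up over the $k$ moves.

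In Section~\ref{sec:cell}, we show how to move one load once we know a \emph{cell} around it, that is, a set whose size and boundary are comparable to the load. A cell may have arbitrarily many vertices. We compute a list of $O_\eps(1)$ of them, one of which can take over the load wherever the other loads are.

In Section~\ref{sec:branch}, we find the cells. We run a greedy algorithm, which either finishes the job or exposes a family of sets. In the latter case an $\Omega(\eps^2)$ fraction of these sets give cells that contain optimal labels. Guessing them therefore costs $O_\eps(1)$ bits per label. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\paragraph{Related Work.}
\begin{itemize}
\item \underline{Source location:} The flow view of $\Psi$ that we start from is taken from \cite{CLM25,JMP26}. It matches the simultaneous source location problem of Andreev et al.\ \cite{AGGMM09}, who solve trees exactly and lose a factor $1+\eps$ in the capacities on graphs of bounded treewidth. Our greedy phase is a variant of the greedy algorithm for submodular cover \cite{W82}. Bicriteria algorithms for the related density deletion problem appear in \cite{CCK25}.
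\item \underline{Tree cut sparsifiers:} The factor in \cite{JMP26} comes from the construction of R\"acke and Shah \cite{RS14}. Hajiaghayi \cite{H26} shows that the optimal quality is $\Theta(\log n)$. In polynomial time he obtains $O(\log n\sqrt{\log\log n})$ with randomization and $O(\log n\log\log n)$ without.
\item \underline{Parameterized approximation:} Schemes parameterized by $k$ are known for partial vertex cover \cite{M08}, minimum $k$-cut \cite{LSS20} and many clustering objectives \cite{ABB23}. Our lists play the role of the representative sets that Kratsch and Wahlstr\"om \cite{KW20} use to cover cuts. The search that builds them guesses why each attempt failed, much as in \cite{ABB23}. We use no theorem from these papers.
\end{itemize}

\section{Preliminaries}

\paragraph{Misc.}
For $y\in\mathbb R^V$ and $X\subseteq V$, let $y(X)=\sum_{v\in X}y(v)$, and let $y|_X$ agree with $y$ on $X$ and vanish elsewhere. The unit vector at $v$ is $\one_v$, and $X+v$ stands for $X\cup\{v\}$. Graphs are simple and undirected, and $n=|V|$. We assume $1\le k<n$, as the other cases are trivial.

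\paragraph{Cuts.}
We measure cuts relative to a threshold $\tau>0$. For disjoint $X,Y$, let $d(X,Y)=w(X,Y)/\tau$, where $w(X,Y)$ is the total weight of the edges between them. Put
\[
d(X)=d(X,V\setminus X),\qquad h(X)=|X|+d(X),\qquad d_Q(X)=d(X\cap Q,\,Q\setminus X).
\]
Thus $d_Q$ counts only edges inside $Q$. Pairwise disjoint sets $R_1,\dots,R_m\subseteq Q$ satisfy
\begin{equation}\label{eq:inside}
\sum_i h(R_i)\le h(Q)+\sum_i d_Q(R_i).
\end{equation}
A set $X$ is \emph{$b$-sparse} if $|X|>b\cdot d(X)$. So $\Psi(L)\ge\tau/b$ exactly when $L$ meets every $b$-sparse set.

A cut function plus a modular function is submodular. One minimum cut computation finds its inclusion-minimal minimizer, even if some vertices are forced in or out. In particular, we can evaluate
\[
F(B):=\min\{h(X): B\subseteq X\subseteq V\}.
\]

\paragraph{Private parts.}
Given sets $P_1,\dots,P_m$, let $N_j$ be the set of elements that lie in at least $j$ of them. The \emph{private part} of $P_i$ is $R_i=P_i\setminus N_2$. Private parts are pairwise disjoint. If the family is an inclusion-minimal cover of a set $T$, then each private part meets $T$. Every submodular $\rho$ with $\rho(\emptyset)=0$ satisfies the standard uncrossing inequality \cite{L83}
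\begin{equation}\label{eq:uncross}
\sum_i\rho(P_i)\ge\sum_{j\ge1}\rho(N_j).
\end{equation}
For graph cuts, the first two terms on the right can be traded for the private parts. With two sets, this is the familiar posimodular inequality.

\begin{lemma}\label{lem:private}
Let $\sigma=d'+\rho$, where $d'$ is the cut function of a graph with nonnegative weights and $\rho$ is submodular with $\rho(\emptyset)=0$. If $\sigma(N_j)\ge0$ for all $j\ge3$, then
\[
\sum_i d'(R_i)\le\sum_i\sigma(P_i)-\rho(N_1)-\rho(N_2).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:uncross}, it suffices to show that
\[
\sum_i d'(P_i)\ge\sum_i d'(R_i)+\sum_{j\ge3}d'(N_j).
\]
Take an edge whose endpoints lie in $s$ and $t$ of the sets, with $s\le t$. The left side counts it at least $t-s$ times. If $s\neq1$ and $t\ne1$, only the last sum counts it on the right, at most $t-s$ times. If $(s,t)=(0,1)$, the right side counts it once. If $s=1<t$, the right side counts it $1+(t-2)=t-s$ times. If $s=t=1$, both sides count it twice when the endpoints lie in different sets, and neither side counts it otherwise.
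\end{proof}

\section{Reducing to Load Placement}\label{sec:loads}

We first fix the threshold. A \emph{$b$-test} receives $\tau$ and either fails or returns at most $k$ vertices that meet every $b$-sparse set. It is not allowed to fail if $\tau\le\OPT_k$.

\begin{lemma}\label{lem:test}
For rational $\delta\in(0,1)$, a $(1+\delta)b$-approximation for GLS can be obtained from $O(n^2\log n/\delta)$ calls to a $b$-test.
\end{lemma}
\begin{proof}
Try $\tau=(1+\delta)^i w(e)/n$ for all edges $e$ and all integers $0\le i\le3\log_{1+\delta}n$. Return the answer for the largest successful $\tau$, or $\emptyset$ if there is none. If $\OPT_k>0$, it is the ratio of some cut, and the heaviest edge $e$ of that cut satisfies $w(e)/n\le\OPT_k\le n^2w(e)$. So one of the tried values lies in $[\OPT_k/(1+\delta),\OPT_k]$.
\end{proof}

Until the end of Section~\ref{sec:branch}, let
\[
\delta=\frac1{\lceil16/\eps\rceil},\qquad b=\frac{1+3\delta}{1-4\delta},\qquad c=\frac{18}{\delta}.
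\]
Then $(1+\delta)b\le1+11\delta\le1+\eps$, so our task is to build a $b$-test. Its running time and the correctness of any set it returns will hold for all $\tau$. To show that it does not fail, we assume $\tau\le\OPT_k$ and fix $L^*$ with $|L^*|\le k$ and $\Psi(L^*)\ge\tau$.

\begin{definition}[Load Vector]
A vector $y\in\mathbb R_{\ge0}^V$ is a \emph{load vector} if $y(V)=n$ and $y(X)\le h(X)$ for all $X\subseteq V$.
\end{definition}

Applying the upper bound to $V\setminus X$ shows that a load vector also satisfies
\begin{equation}\label{eq:lowerload}
y(X)\ge|X|-d(X).
\end{equation}

\begin{lemma}\label{lem:x}
There is a load vector $x$ supported on $L^*$ with $x(o)\ge1$ for all $o\in L^*$.
\end{lemma}
\begin{proof}
Give each edge $e$ capacity $w(e)/\tau$, join a source to every vertex outside $L^*$ with capacity $1$, and let the vertices of $L^*$ be sinks. The cut that has $C\subseteq V\setminus L^*$ on the source side has value $|V\setminus L^*|-|C|+d(C)\ge|V\setminus L^*|$. So some flow saturates the source. Let $x(o)$ be $1$ plus the flow that ends at $o$. Then $x(V)=n$, and $x(X)-|X|$ is the net flow entering $X$ along edges of $G$, which is at most $d(X)$.
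\end{proof}

We split $x$ into a part that we move and a part that stays. For $o\in L^*$, let the \emph{size} $a(o)$ be the largest integer power of $1+\delta$ with
\begin{equation}\label{eq:size}
(1+\delta)\,a(o)\le x(o).
\end{equation}
Set $a=0$ outside $L^*$, and let $r=x-a$ be the \emph{remainder}. Since $a\ge x/(1+\delta)^2\ge(1-2\delta)x$, we have
\begin{equation}\label{eq:remainder}
r(X)\le2\delta\,x(X)\le 2\delta\,h(X)\qquad\text{for all }X\subseteq V.
\end{equation}

\begin{definition}[State]
A \emph{state} $(A,\cS)$ consists of a set $A\subseteq V$ of chosen labels and a multiset $\cS$ of powers of $1+\delta$, with $|A|+|\cS|\le k$. It is \emph{valid} if there are a set $O\subseteq L^*$ whose multiset of sizes is $\cS$ and a vector $z\ge0$ supported on $A$ such that
\[
y=z+a|_O+r
\]
is a load vector.
\end{definition}

The algorithm knows the state, but not $O$, $z$ or $r$.

\begin{lemma}\label{lem:roots}
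One can list at most $2n(2/\delta)^k$ states, at least one of which is valid.
\end{lemma}
\begin{proof}
As $1\le x(o)\le n$, the sizes come from a known set of $\nu\le1+\log_{1+\delta}n$ values. List $(\emptyset,\cS)$ for each multiset $\cS$ of at most $k$ such values. By the binomial theorem, there are $\binom{k+\nu}{k}\le(1+\delta)^{k+\nu}\delta^{-k}\le2n(2/\delta)^k$ of them. The sizes of $L^*$ give a valid state, with $O=L^*$ and $y=x$.
\end{proof}

The remainder is the same in all valid states. Hence the next bound does not deteriorate as labels are chosen. Define
\[
\Phi(X):=(1-3\delta)|X|-(1+3\delta)\,d(X).
\]

\begin{lemma}\label{lem:valid}
In a valid state, every $X\subseteq V\setminus A$ satisfies $\Phi(X)+\delta|X|\le a(O\cap X)$.
\end{lemma}
\begin{proof}
By \eqref{eq:lowerload} and \eqref{eq:remainder},
\[
\Phi(X)+3\delta h(X)=|X|-d(X)\le y(X)\le a(O\cap X)+2\delta h(X).
\]
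Now use $h(X)\ge|X|$.
\end{proof}

\section{Moving a Load inside a Cell}\label{sec:cell}

\begin{definition}[Cell]
For $\alpha>0$, an \emph{$\alpha$-cell} is a set $Q\subseteq V$ with $h(Q)\le c\alpha$.
\end{definition}

Fix an $\alpha$-cell $Q$. We want a short list of vertices of $Q$ that can receive a load $\alpha$. Let
\[
T=\{u\in Q: F(\{u\})\ge(1+\delta)\alpha\},\qquad p=3c/\delta .
\]

\begin{definition}[List of a Cell]
We build a search tree whose nodes are tuples $(B_1,\dots,B_p)$ of subsets of $T$, with $(\emptyset,\dots,\emptyset)$ at the root. A vertex $u\in T$ is \emph{eligible} at a node if
\[
F(B_i+u)\ge F(B_i)+\delta\alpha\qquad\text{for all }i=1,\dots,p.
\]
A node without an eligible vertex is a leaf. Any other node picks one eligible vertex $u$ and has $p$ children, the $i$-th of which adds $u$ to $B_i$. We let $\List(Q,\alpha)$ be the set of all picked vertices.
\end{definition}

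The sum $\sum_iF(B_i)$ starts at $0$, grows by at least $\delta\alpha$ from parent to child, and never exceeds $p\cdot h(Q)\le pc\alpha$. So the tree has depth at most $pc/\delta$, and its number of nodes is at most
\[
\Lambda:=p^{\,pc/\delta+1}=2^{O(\delta^{-4}\log(1/\delta))}.
\]
The list therefore has at most $\Lambda$ vertices and is computed in time $\Lambda\cdot\poly$. Although it is built without reference to any load vector, it serves all of them.

\begin{lemma}\label{lem:move}
Let $y$ be a load vector, and let $o\in Q$ satisfy $y(o)\ge(1+\delta)\alpha$. Then $y-\alpha\one_o+\alpha\one_u$ is a load vector for some $u\in\List(Q,\alpha)$.
\end{lemma}
\begin{proof}
Let $y'=y-(1+\delta)\alpha\one_o\ge0$, and let $\sigma(X)=h(X)-y'(X)$ be the slack of $X$. The function $\sigma$ is submodular and nonnegative, and
\begin{equation}\label{eq:slack}
\sigma(X)\ge(1+\delta)\alpha\qquad\text{whenever }o\in X.
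\end{equation}
In particular $o\in T$. Call a set $P\subseteq V$ \emph{blocking} if $\sigma(P)<\alpha$, and call a vertex \emph{blocked} if it lies in a blocking set. Moving $\alpha$ from $o$ to $u$ raises the load only of sets that contain $u$ but not $o$, and on those sets $y=y'$. So it suffices to find an unblocked vertex in the list.

\emph{Few blocking sets suffice.} Let $P_1,\dots,P_m$ be an inclusion-minimal family of blocking sets that covers the blocked vertices of $T$, and let $R_1,\dots,R_m$ be the private parts. The function $\rho=\sigma-d_Q$ is submodular, being a modular function plus the cut function of the edges not inside $Q$. For every $X$ we have $d(X\cup Q)\le d(X)-d_Q(X)+d(Q)$. Together with $y'\ge0$, this gives
\[
0\le\sigma(X\cup Q)\le\rho(X)+h(Q).
\]
Lemma~\ref{lem:private} now yields $\sum_id_Q(R_i)\le m\alpha+2h(Q)$. Each $R_i\cap Q$ meets $T$, so by \eqref{eq:inside},
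\[
m(1+\delta)\alpha\le\sum_i h(R_i\cap Q)\le m\alpha+3h(Q)\le m\alpha+3c\alpha .
\]
Thus $m\le p$. The empty set is blocking, so we may pad the family to exactly $p$ sets.

\emph{The search escapes them.} Call a node \emph{consistent} if $B_i\subseteq P_i$ for all $i$. We claim that $o$ is eligible at every consistent node. Let $X\supseteq B_i+o$ attain $F(B_i+o)$. Since $B_i\subseteq X\cap P_i$,
\begin{align*}
F(B_i+o)-F(B_i)&\ge h(X)-h(X\cap P_i)\\
&\ge\sigma(X)-\sigma(X\cap P_i)&&(y'\ge0)\\
&\ge\sigma(X\cup P_i)-\sigma(P_i)&&\text{(submodularity)}\\
&>\delta\alpha&&\text{(by \eqref{eq:slack}).}
\end{align*}
So no consistent node is a leaf. The root is consistent, so there is a deepest consistent node. Let $u$ be the vertex it picks. If $u$ were blocked, it would lie in some $P_i$, and the $i$-th child would be consistent too. Hence $u$ is unblocked.
\end{proof}

\section{Placing All Loads using Greedy and Branching}\label{sec:branch}

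It remains to find cells around vertices of $O$. We extract them from a failed run of a greedy algorithm, which tracks the following set.

\begin{definition}[Core]
For $L\subseteq V$, let $\core(L)$ be the inclusion-minimal maximizer of
\[
\Gamma(X):=\Phi(X)-\delta|X|=(1-4\delta)\bigl(|X|-b\cdot d(X)\bigr)
\]
over all $X\subseteq V\setminus L$.
\end{definition}

\begin{lemma}\label{lem:core}
Let $C=\core(L)$, and put $q(P)=\Phi(C)-\Phi(C\setminus P)$ for $P\subseteq C$.
\begin{enumerate}
\item If $C=\emptyset$, then $L$ meets every $b$-sparse set. Otherwise $\Phi(C)>0$.
\item If $L\subseteq L'$, then $\core(L')\subseteq C$.
\item The function $q$ is submodular, $q(\emptyset)=0$, and $q(P)\ge\delta|P|$.
\item Any sets $P_1,\dots,P_m\subseteq C$ with private parts $R_1,\dots,R_m$ satisfy
\[
\sum_i h(R_i)\le\frac1{1+3\delta}\sum_i q(P_i)+4|C|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A set is $b$-sparse exactly when $\Gamma$ is positive on it. As $\Gamma(\emptyset)=0$ and $\Phi\ge\Gamma$, item 1 follows. For item 2, let $C'=\core(L')$. Supermodularity gives $\Gamma(C\cap C')\ge\Gamma(C')+\Gamma(C)-\Gamma(C\cup C')\ge\Gamma(C')$, so $C'\subseteq C$ by minimality.

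Expanding the definition gives $q=(1+3\delta)d_C+\rho$ for the modular function
\[
\rho(P)=(1-3\delta)|P|-(1+3\delta)\,d(P,V\setminus C)\ \ge\ -(1+3\delta)\,d(C).
\]
Also $q(P)-\delta|P|=\Gamma(C)-\Gamma(C\setminus P)\ge0$. This proves item 3. By Lemma~\ref{lem:private},
\[
\sum_i d_C(R_i)\le\frac1{1+3\delta}\sum_iq(P_i)+2d(C).
\]
Item 4 now follows from \eqref{eq:inside}, because $\Gamma(C)\ge0$ implies $d(C)\le|C|$.
\end{proof}

We can now describe how a state $(A,\cS)$ is processed. Let $a_1\ge\dots\ge a_s$ be the members of $\cS$, and let $S_j=a_{j+1}+\dots+a_s$, so that $S_s=0$.

\begin{enumerate}
\item \textbf{Greedy.} Let $L_0=A$. For $j=1,\dots,s$, let $L_j=L_{j-1}+u$ for a vertex $u\in V$ that minimizes $\Phi(\core(L_{j-1}+u))$. If $\core(L_s)=\emptyset$, return $L_s$ and stop the whole test.
\item \textbf{Locate the failure.} Write $\phi_j=\Phi(\core(L_j))$. Find an index $j\geq1$ with
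\[
\phi_{j-1}\le S_{j-1}\quad\text{and}\quad\phi_j>S_j.
\]
If there is none, discard the state. Otherwise set $\theta=a_j$ and $C=\core(L_{j-1})$.
\item \textbf{Cover.} For $u\in C$, let $P_u=C\setminus\core(L_{j-1}+u)$, which contains $u$. Among these sets, choose an inclusion-minimal family $\cP$ that covers $\{u\in C:F(\{u\})\ge\theta\}$.
\item \textbf{Branch.} For each integer $t$ with $\max\{1,\delta^2|\cP|/8\}\le t\le s$, enumerate all choices of
\begin{itemize}
\item a subfamily $\cP'\subseteq\cP$,
\item $t$ members of $\cP'$ whose private parts $Q_1,\dots,Q_t$, taken with respect to $\cP'$, are $\theta$-cells,
\item sizes $\alpha_1,\dots,\alpha_t\in[\theta,c\theta]$ that form a submultiset of $\cS$, and
\item vertices $u_i\in\List(Q_i,\alpha_i)$ for $i=1,\dots,t$.
\end{itemize}
For each choice, process the child state $\bigl(A\cup\{u_1,\dots,u_t\},\ \cS\setminus\{\alpha_1,\dots,\alpha_t\}\bigr)$.
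\end{enumerate}
The lists in step 4 are defined, because a $\theta$-cell is an $\alpha$-cell for every $\alpha\ge\theta$.

\begin{lemma}\label{lem:progress}
A valid state either returns a set in step 1 or has a valid child.
\end{lemma}
\begin{proof}
Let $O$ and $y$ witness validity, and suppose that step 1 returns nothing. Then $\phi_s>0=S_s$, while $\phi_0\le S_0$ by Lemma~\ref{lem:valid}. So step 2 finds an index $j$. Let $q$ be the function of Lemma~\ref{lem:core} for $C=\core(L_{j-1})$. By items 2 and 3 of that lemma, $C\neq\emptyset$ and
\begin{equation}\label{eq:behind}
\Phi(C)\ge\phi_j>S_j .
\end{equation}
By the greedy choice, every $u\in C$ satisfies
\begin{equation}\label{eq:smallgain}
q(P_u)\le\phi_{j-1}-\phi_j<S_{j-1}-S_j=\theta .
\end{equation}

\emph{The cover is small.} Let $m=|\cP|$. Each private part of $\cP$ contains a vertex $u$ with $F(\{u\})\ge\theta$, so its $h$-value is at least $\theta$. Item 4 of Lemma~\ref{lem:core} and \eqref{eq:smallgain} give $m\theta\le m\theta/(1+3\delta)+4|C|$. As $\delta\le1/6$, this implies
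\begin{equation}\label{eq:m}
m\theta\le2|C|/\delta .
\end{equation}

\emph{Many of its sets are needed to cover optimal labels.} Let $O_1$ consist of $j$ vertices of $O$ with the largest sizes. These sizes are at least $\theta$, and $a(O\setminus O_1)=S_j$. Every $o\in O_1$ has $F(\{o\})\ge y(o)\ge\theta$, so $\cP$ covers $O_1\cap C$. Let $\cP'\subseteq\cP$ be an inclusion-minimal cover of $O_1\cap C$, let $m'=|\cP'|$, and let $N$ be the union of its sets. The function $q$ is nonnegative and submodular, hence subadditive. Thus
\[
\delta|N|\le q(N)\le m'\theta .
\]
The set $C\setminus N$ avoids both $A$ and $O_1$. By Lemma~\ref{lem:valid} and \eqref{eq:behind},
\[
\delta|C\setminus N|\le S_j-\Phi(C\setminus N)<\Phi(C)-\Phi(C\setminus N)=q(N)\le m'\theta .
\]
Adding the last two bounds gives
\begin{equation}\label{eq:mprime}
\delta|C|<2m'\theta .
\end{equation}
In particular $m'\ge1$, and \eqref{eq:m} shows that $m\le4m'/\delta^2$.

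\emph{Half of these sets give cells.} By item 4 of Lemma~\ref{lem:core}, \eqref{eq:smallgain} and \eqref{eq:mprime}, the private parts of $\cP'$ have total $h$-value at most
\[
m'\theta+4|C|\le9m'\theta/\delta=m'c\theta/2.
\]
So the number $t$ of those that are $\theta$-cells satisfies $t\ge m'/2\ge\delta^2m/8$, and $t\ge1$. Call them $Q_1,\dots,Q_t$. By minimality of $\cP'$, each $Q_i$ contains a vertex $o_i\in O_1$. These vertices are distinct, so $t\le s$. Their sizes $\alpha_i=a(o_i)$ satisfy $\theta\le\alpha_i\le y(Q_i)\le h(Q_i)\le c\theta$.

\emph{Moving the loads.} We apply Lemma~\ref{lem:move} to $(Q_i,\alpha_i,o_i)$ for $i=1,\dots,t$ in turn, each time with the load vector produced by the previous move. This is allowed: before its own move, $o_i$ carries at least $a(o_i)+r(o_i)=x(o_i)\ge(1+\delta)\alpha_i$, by \eqref{eq:size}. We obtain vertices $u_i\in\List(Q_i,\alpha_i)$ for which
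\[
\Bigl(z+\sum_i\alpha_i\one_{u_i}\Bigr)+a|_{O\setminus\{o_1,\dots,o_t\}}+r
\]
is a load vector. Step 4 makes all of these choices, and the resulting child is valid.
\end{proof}

Our $b$-test processes the states of Lemma~\ref{lem:roots}, and fails if nothing is returned. A returned set has at most $|A|+|\cS|\le k$ vertices and an empty core, so it meets every $b$-sparse set. If $\tau\le\OPT_k$, one initial state is valid. Since $|\cS|$ drops from parent to child, Lemma~\ref{lem:progress} then shows that a set is returned.

\paragraph{Runtime.}
Consider any state, valid or not, and a value $t$ in step 4. There are at most $3^{|\cP|}\le3^{8t/\delta^2}$ ways to choose $\cP'$ and $t$ of its members. For each of these members there are at most $1+\log_{1+\delta}c$ sizes, and at most $\Lambda$ vertices per size. So at most $K^t$ children remove $t$ sizes, where
\[
K:=3^{8/\delta^2}\,(1+\log_{1+\delta}c)\,\Lambda=2^{O(\delta^{-4}\log(1/\delta))}.
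\]
By induction, the recursion tree of a state with $s$ sizes has at most $(3K)^s$ nodes. This is clear for $s=0$, and for $s\ge1$ we have
\[
1+\sum_{t=1}^sK^t(3K)^{s-t}\le1+\tfrac12(3K)^s\le(3K)^s.
\]
Steps 1 to 3 take polynomially many minimum cut computations, and step 4 takes time $K^k\cdot\poly$ apart from the recursive calls. All numbers have length polynomial in the input length and $1/\delta$. With Lemmas~\ref{lem:test} and~\ref{lem:roots}, the total time is
\[
2^{O(k\eps^{-4}\log(1/\eps))}\cdot\poly .
\]
This proves Theorem~\ref{thm:main}, except for its last sentence, which we prove in Appendix~\ref{app:poly}.

\section{Lower Bounds}\label{sec:lower}

We use three known facts. Vertex cover on graphs $H$ of maximum degree $3$ is NP-hard \cite{GJS76}. Under ETH, there is a $\gamma>0$ such that it cannot be solved in time $O(2^{\gamma|V(H)|})$ \cite{IPZ01,JS99}. Finally, clique, and hence independent set, is W[1]-hard on regular graphs \cite{MS12}.

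In a cubic graph, $\Psi(L)\ge3$ if $L$ is a vertex cover and $\Psi(L)\le2$ otherwise. This already gives a constant gap (cf.\ \cite{CLM25}). We widen it by replacing each edge with a path whose weights decay geometrically towards the middle.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(H,\kappa)$ be a vertex cover instance with maximum degree at most $3$, no isolated vertices, and $\kappa\le|V(H)|$. Fix $\ell\ge1$ such that $\lambda=\frac52+\frac32\cdot4^{-\ell}$ satisfies $1+2/\lambda>\beta$. Form $H'$ by replacing each edge of $H$ with a path of $2\ell+1$ edges, with weights
\[
w_i=2^i+2^{2\ell-i},\qquad i=0,\dots,2\ell.
\]
Subdividing an edge twice raises the vertex cover number by exactly one. So $H$ has a vertex cover of size $\kappa$ if and only if $H'$ has one of size $k=\kappa+\ell|E(H)|$.

For an edge $e$ of $H'$ of weight $w_e$, let $s_e$ be the total weight of the other edges that share an endpoint with it. Then $s_e\le\lambda w_e$. Indeed, an inner edge of a path has $s_e=w_{i-1}+w_{i+1}=\frac52w_i$, and an end edge has $s_e\le2w_0+w_1=\frac52w_0+\frac32$.

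We now build an unweighted graph $G$. A vertex of $H'$ of weighted degree $D$ becomes a clique on $2D$ vertices, arranged in $D$ pairs of a \emph{port} and its \emph{partner}. An edge $e$ of $H'$ becomes $w_e$ edges between ports of the two cliques, in such a way that each port receives exactly one such edge. The graph $G$ has bounded degree and $O(|V(H)|)$ vertices.

Suppose that $H'$ has a vertex cover of size $k$, and label one port in each corresponding clique. We route half a unit from every vertex to the labels, with at most one unit on each edge. In an unlabeled clique, each partner sends $1/2$ to its port, which sends $1$ over its outside edge into a labeled clique. In a labeled clique, each unlabeled port now holds at most $3/2$. It sends $1/2$ to its partner and the rest to the label. Each partner then sends what it holds, at most $1$, to the label. This flow shows that $\OPT_k\ge1/2$.

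Suppose that $H'$ has no such cover. Then every set $L$ of at most $k$ labels misses both cliques of some edge $e$. Their union has $2(s_e+2w_e)$ vertices and boundary $s_e$. Hence
\[
\Psi(L)\le\frac1{2(1+2/\lambda)}<\frac1{2\beta}.
\]
As $\Psi$ can be compared with a threshold by one minimum cut, a $\beta$-approximation distinguishes the two cases. This proves item 1 and, since $k=O(|V(H)|)$, the first half of item 2.

For the second half, fix any $\eta>0$. Add a disjoint star with $2^{\lceil\eta|V(H)|\rceil}$ leaves, and raise $k$ by one. The star needs a label for $\Psi$ to be positive, and its center suffices, so the gap is unchanged. Now $k=O(\eta^{-1}\log n)\le f(n)\log n$ once $H$ is large. A polynomial-time algorithm for such instances would thus solve vertex cover in time $2^{O(\eta|V(H)|)}$ for every $\eta>0$, contrary to ETH.

For item 3, take a $D$-regular graph $H$ on $n$ vertices. In the complete graph on $V(H)$, give weight $n+1$ to the edges of $H$ and weight $n$ to all other pairs. As $\Psi$ is monotone, we may assume $|L|=k$. A nonempty proper subset of $V\setminus L$ has ratio at least $n(k+1)$. The set $V\setminus L$ itself has ratio $nk+e_L/(n-k)\le nk+k$, where $e_L$ counts the edges of $H$ that leave $L$. So $\Psi(L)=nk+e_L/(n-k)$. Finally, $e_L\le kD$, with equality exactly when $L$ is independent in $H$.
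\end{proof}

\section{Conclusion}

Graph label selection can be approximated within $1+\eps$ under the exact budget in time $2^{O_\eps(k)}\cdot\poly$. Under ETH, this settles the dependence on $k$, up to the constant in the exponent, for every fixed factor strictly between $1$ and $9/5$.

We do not know which factors between $9/5$ and $2+\sqrt5$ are achievable in polynomial time for all budgets. Our dependence on $\eps$ is also far too large for practical use, and we have run no experiments. Shorter lists in Section~\ref{sec:cell} would improve it directly.

\appendix

\section{Avoiding Branching for Large Factors}\label{app:poly}

Fix a rational $b\ge2+\sqrt5$, so that $4b\le b^2-1$. We give a polynomial-time $b$-test. By Lemma~\ref{lem:test}, this proves the last sentence of Theorem~\ref{thm:main}. The first phase is inspired by the solid sets of source location \cite{BBF05}. The second bounds the weight of a minimal solution, as is done for feedback vertex set \cite{BBF99}.

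Let $g(X)=|X|+b\cdot d(X)$. For each vertex $v$, let $M_v$ minimize $g$ among the sets containing $v$, and put $g_v=g(M_v)\ge1$.
\begin{enumerate}
\item Start with $A=Z=\emptyset$. For each vertex $v$ in turn, if $M_v\setminus Z$ contains a $1$-sparse set, add $v$ to $A$ and all of $M_v$ to $Z$.
\item Sort $V\setminus Z$ as $v_1,v_2,\dots$ by nondecreasing $g_v$, and start with $L=V\setminus Z$. In this order, delete $v_i$ from $L$ if $Z\cup L$ still meets every $b$-sparse set afterwards.
\item Return $A\cup L$ if it has at most $k$ vertices, and fail otherwise.
\end{enumerate}
This takes $O(n)$ minimum cut computations.

\begin{lemma}
The set $A\cup L$ meets every $b$-sparse set.
\end{lemma}
\begin{proof}
Let $X$ be $b$-sparse and $v\notin X$. From $g(M_v\setminus X)\ge g(M_v)$ and posimodularity,
\[
|X\cap M_v|\le b\bigl(d(M_v\setminus X)-d(M_v)\bigr)\le b\bigl(d(X)-d(X\setminus M_v)\bigr).
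\]
So $X\setminus M_v$ is $b$-sparse too. If $X$ avoided $A\cup L$, then removing $M_v$ for all $v\in A$ would leave a $b$-sparse set that avoids $Z\cup L$. Step 2 rules this out.
\end{proof}

\begin{lemma}
If $\Psi(L^*)\ge\tau$, then $|A|+|L|\le|L^*|$.
\end{lemma}
\begin{proof}
The $1$-sparse sets found in step 1 are disjoint subsets of $Z$, and $L^*$ meets each of them. So $|A|\le|L^*\cap Z|$, and it remains to show $|L|\le|L^*\setminus Z|$.

Fix a prefix $V_i=\{v_1,\dots,v_i\}$. Each $v\in L\cap V_i$ was kept because of a $b$-sparse set $P_v\subseteq V_i$ with $P_v\cap L=\{v\}$. Form the sets $N_j$ and $R_v$ for this family, and note that $v\in R_v$. Let $\sigma(X)=b\cdot d(X)-|X|$. Then $\sigma(P_v)<0$. For $j\ge2$ the set $N_j$ avoids $Z\cup L$, so $\sigma(N_j)\ge0$. Hence \eqref{eq:uncross} gives $\sigma(N_1)\le0$, and Lemma~\ref{lem:private} gives $b\sum_vd(R_v)\le|N_1|+|N_2|$. As $\sum_v|R_v|=|N_1|-|N_2|$, we get
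\begin{equation}\label{eq:alg}
\sum_{v\in L\cap V_i}g_v\le\sum_v g(R_v)\le2|N_1|\le\frac{2b}{b-1}\bigl(|N_1|-d(N_1)\bigr).
\end{equation}

Next, let $X\subseteq V\setminus Z$, $o\in V$ and $Y=X\cap M_o$. Removing $M_o$ from $X$ lowers $|X|-d(X)$ by
\[
\Delta=|Y|-d(Y)+2\,d(Y,X\setminus M_o).
\]
By step 1, $|Y|\le d(Y)$. Also $d(Y,X\setminus M_o)\le\min\{d(Y),d(M_o)\}$. So $\Delta\le2d(M_o)$ and $\Delta\le|M_o|+d(M_o)$. Averaging these bounds with weights $\frac{b-1}{b+1}$ and $\frac2{b+1}$ gives $\Delta\le\frac2{b+1}g_o$.

Remove $M_o$ from $N_1$ for every $o\in L^*\cap V_i$. The remaining set $X$ avoids $L^*$, so $|X|-d(X)\le0$. With \eqref{eq:alg}, this shows
\[
\sum_{v\in L\cap V_i}g_v\le\frac{4b}{b^2-1}\sum_{o\in L^*\cap V_i}g_o\le\sum_{o\in L^*\cap V_i}g_o .
\]
Multiply by $1/g_{v_i}-1/g_{v_{i+1}}\ge0$, reading the second term as $0$ for the last index, and sum over $i$. The result is $|L|\le|L^*\setminus Z|$.
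\end{proof}

\section{Handling Vertex Importance}\label{app:importance}

The variant in \cite{JMP26} divides the boundary of $C$ by $f(C)$ instead of $|C|$, for an importance function $f$. Theorem~\ref{thm:main} extends to it when the values of $f$ are positive integers bounded by a polynomial in $n$.

Attach $f(v)-1$ new leaves to each vertex $v$, by edges of weight $f(V)\cdot w(E)$, and call $v$ together with its leaves a \emph{group}. A set that splits a group has ratio at least $w(E)$. Since $k<n$, some group is unlabeled, and its ratio is at most $w(E)$. So $\Psi$ in the new graph is attained on a union of unlabeled groups. It therefore equals the importance objective of the set of original vertices whose groups contain a label.

\end{document}
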